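# A SHORT PROOF FOR BOX-CONSTRAINED TOTAL LEAST SQUARES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Xu, Xia and Han showed that the box-constrained total least squares problem (BTLS) in $n$ variables can be globally solved in $O(3^nn^3)$ time. This bound charges $O(n^3)$ for a minimum eigenvalue problem and leaves out the one-time formation of the Gram matrix of the data. We give a short proof of their theorem under the same conventions. The algorithm computes one arbitrary minimum eigenvector for each face of the box, and its correctness follows from expanding one quadratic form. Neither local minimizers nor multiple eigenvalues have to be analyzed. For rational data, the same argument compares the optimal value with a given rational number using rational arithmetic only.

## 1. Introduction

This note concerns the box-constrained total least squares problem

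$$
\text{(BTLS)}\qquad \min\ f(x)=\frac{\|Ax-b\|^2}{x^Tx+1}\qquad \text{s.t.}\quad l\le x\le u,
$$

with data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $l,u\in\mathbb R^n$, where $l_i<u_i$ for all $i$.

Without the bounds, this is the classical model for fitting $Ax\approx b$ when both $A$ and $b$ contain errors, and it reduces to an eigenvalue problem [6]. Beck and Teboulle [2] introduced the bounded version. Xu, Xia and Han [15] determined its complexity. They observed that it is NP-hard, by a reduction from the partition problem which is already only a few lines long. Their main algorithmic result [15, Theorem 4] is that (BTLS) can be globally solved in $O(3^nn^3)$ time, and hence in polynomial time for fixed $n$. This is the theorem we reprove.

The proof in [15] follows the approach of Hsia and Sheu [8] and of Bienstock and Michalka [3] to extended trust-region subproblems. It transforms (BTLS) into a problem on a sphere and proves two lemmas excluding local-non-global minimizers. It then backtracks over the constraints. At each step, an auxiliary problem of the same type is solved recursively to decide whether the minimum eigenspace contains a feasible point.

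Solving one eigenvalue problem per face is also a familiar idea for cone-constrained eigenvalues (Seeger [10], Seeger and Torki [11]) and for copositivity tests (Kaplan [9]). Barbarino, Gillis and Sossa [1] use such an enumeration for cone-constrained singular values. The usual justification is that, by optimality conditions, a solution is an eigenvector on its own face. A further step is needed when the eigenvalue is multiple, because the eigenvector actually computed may then be infeasible.

We replace both steps by a single observation. On a smallest face containing an optimal solution, *every* vector of the associated subspace whose Rayleigh quotient is at most the optimal value rescales to a feasible point. It is therefore irrelevant which eigenvector is computed.

The ingredients of this observation are classical. Passing to a smallest face or support is a standard device, used for example by Vavasis [14] and Hildebrand [7], and so is flipping a sign to control a cross term. Lemma 1 below is a box analogue of the sign properties known for non-copositive matrices whose proper principal submatrices are all copositive [4, 13]. Our contribution is the resulting short proof, which uses none of these results.

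Section 2 contains the whole proof. Section 3, which is not needed for it, treats rational data without eigenvalue computations. Section 4 concludes.

**Notations.** We write $v(\mathrm{BTLS})$ for the optimal value, which is attained since the box $[l,u]$ is compact. The identity matrix is $I$, and $e_j$ is the $j$-th unit vector of $\mathbb R^n$. A column vector in $\mathbb R^{n+1}$ is written $(y,z)$ with $y\in\mathbb R^n$ and $z\in\mathbb R$. As in [15], a minimum eigenvector of a symmetric matrix of order at most $n+1$ is taken to be computable in $O(n^3)$ time. Also as in [15], the bounds leave out the $O(mn^2)$ operations spent once on forming the Gram matrix

$$
M=[A,\,-b]^T[A,\,-b].
$$

## 2. Polynomial solvability

Let $R(w)=w^TMw/w^Tw$ for $w\ne0$. Then

$$
R(y,z)=f(y/z)\qquad\text{whenever } z\neq0. \tag{1}
$$

A face $F$ of $[l,u]$ is obtained by choosing a set $J$ of free coordinates and fixing $x_i=c_i\in\{l_i,u_i\}$ for each $i\notin J$. There are $3^n$ faces, and $\dim F=|J|$. We associate with $F$ the subspace

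$$
L_F=\{(y,z):\ y_i=c_iz\ \text{ for all } i\notin J\},
$$

which contains $(x,1)$ for every $x\in F$.

**Lemma 1.** *Let $q(w)=w^TQw$, where $Q$ is a symmetric matrix of order $n+1$. Suppose that $q(x,1)\le0$ for some $x\in[l,u]$, and let $F$ be a face of least dimension containing such a point. Then every nonzero $(y,z)\in L_F$ with $q(y,z)\le0$ satisfies $z\ne0$ and $y/z\in F$.*

**Proof.** Take $x\in F$ with $q(x,1)\le0$, and put $w=(x,1)$ and $\xi=(y,z)$. Replacing $\xi$ by $-\xi$ changes neither the hypothesis nor the conclusion, so we may assume $w^TQ\xi\le0$. Then

$$
q(\alpha w+\beta\xi)=\alpha^2q(w)+2\alpha\beta\,w^TQ\xi+\beta^2q(\xi)\le0\qquad\text{for all }\alpha,\beta\ge0. \tag{2}
$$

Let $d=y-zx$. If $d=0$, then $\xi=zw$, so $z\ne0$ and $y/z=x\in F$.

Otherwise, let $s\ge0$ be the largest number with $x+sd\in F$. Since $d$ vanishes on the fixed coordinates, a free coordinate of $x+sd$ is at a bound. So $x+sd$ lies in a face of smaller dimension, and $q(x+sd,1)>0$ by the choice of $F$. But

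$$
(x+sd,\,1)=(1-sz)\,w+s\,\xi,
$$

so (2) forces $sz>1$. Thus $z>0$ and $0<1/z<s$. The point $y/z=x+d/z$ therefore lies between $x$ and $x+sd$, and belongs to $F$. $\square$

To state the algorithm, put $c_j=0$ for $j\in J$. The vectors $(e_j,0)$, $j\in J$, together with $(c,1)$ form an orthogonal basis of $L_F$. Let $V_F$ be the matrix whose columns are these vectors, normalized.

**Algorithm.** For each face $F$ of the box, do the following.

1. Compute any eigenvector $p$ for the smallest eigenvalue of $V_F^TMV_F$, and set $(y,z)=V_Fp$. Thus $(y,z)$ minimizes $R$ over $L_F\setminus\{0\}$.
2. If $z\ne0$ and $l\le y/z\le u$, record $y/z$.

Output a recorded point with the smallest value of $f$.

**Theorem 2** (Xu, Xia and Han [15, Theorem 4]). *A global minimizer of (BTLS) can be found in $O(3^nn^3)$ time, under the conventions of Section 1. In particular, (BTLS) is solvable in polynomial time for each fixed $n$.*

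**Proof.** Let $\lambda=v(\mathrm{BTLS})$ and $Q=M-\lambda I$. For $w\ne0$, the inequality $q(w)\le0$ means $R(w)\le\lambda$. Let $F$ be a face of least dimension containing an optimal solution $x^*$. By (1), this is a face as in Lemma 1.

Since $(x^*,1)\in L_F$, the vector computed for $F$ satisfies

$$
R(y,z)\le R(x^*,1)=\lambda .
$$

By Lemma 1 the point $y/z$ is recorded, and $f(y/z)\le\lambda$ by (1). All recorded points are feasible, so the output is optimal.

Each of the $3^n$ faces requires $O(n^3)$ time to form $V_F^TMV_F$, compute $p$, test feasibility and evaluate $R(y,z)$. $\square$

**Remark 1.** No nondegeneracy assumption has been made. For instance, if $M=I$, every nonzero vector is a minimum eigenvector, and the test in step 2 may fail on all faces of positive dimension. In that case the faces of least dimension containing an optimal solution are the vertices, and these are always recorded.

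## 3. Rational data

The optimal value can be irrational even for integer data, so an exact algorithm needs some convention such as the one on eigenvalues. However, Lemma 1 does not require $(y,z)$ to be an eigenvector. This gives a version of Theorem 2 that is valid in the bit model.

**Corollary 1.** *Let $A,b,l,u$ and a number $\lambda$ be rational. Once $M$ is formed, $O(3^nn^3)$ arithmetic operations and comparisons suffice to decide whether $v(\mathrm{BTLS})\le\lambda$ and, if so, to find a rational $x\in[l,u]$ with $f(x)\le\lambda$. All numbers involved have bit length polynomial in the input size.*

**Proof.** Let $Q=M-\lambda I$. For each face $F$, let $U_F$ be the basis matrix of $L_F$ before normalization. Apply Gaussian elimination without row exchanges to the rational matrix $G=U_F^TQU_F$, and stop at the first nonpositive pivot.

If there is no such pivot, then $q$ is positive definite on $L_F$, and we skip $F$. Otherwise, write the leading principal submatrix ending at that pivot as

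$$
\begin{pmatrix}H&g\\ g^T&\gamma\end{pmatrix},
$$

where $H$ is positive definite or empty. The vector $p=(-H^{-1}g,\,1,\,0,\dots,0)$ is nonzero, and $p^TGp=\gamma-g^TH^{-1}g$ equals the pivot. Hence $(y,z)=U_Fp$ is a nonzero vector of $L_F$ with $q(y,z)\le0$. Apply step 2 of the algorithm to it.

Every recorded point is feasible and satisfies $f\le\lambda$. Conversely, if $v(\mathrm{BTLS})\le\lambda$, then the face in Lemma 1 is not skipped and produces a recorded point. Each face costs $O(n^3)$ operations. The entries arising in the elimination, and those of $p$, are ratios of minors of $G$, so they have polynomial bit length [5]. $\square$

Bisection on $[0,f(l)]$ now yields a rational feasible point with $f(x)\le v(\mathrm{BTLS})+\epsilon$ after $O(\log(2+f(l)/\epsilon))$ such tests.

**Remark 2.** The point found in Corollary 1 has polynomial size, so deciding whether $v(\mathrm{BTLS})\le\lambda$ is in NP. This also follows from [14]. For the instance

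$$
f(x)=\frac{(a^Tx)^2+1}{x^Tx+1},\qquad x\in[-1,1]^n,
$$

used in [15, Theorem 1], the inequality $f(x)\le1/(n+1)$ reads

$$
(n+1)(a^Tx)^2+\sum_{i=1}^n(1-x_i^2)\le0 .
$$

It holds exactly when $x\in\{-1,1\}^n$ and $a^Tx=0$, which is the NP-complete partition problem [12]. The decision version of (BTLS) is therefore NP-complete when $n$ is part of the input.

## 4. Conclusion

The $O(3^nn^3)$ bound of Xu, Xia and Han follows from the sign choice in (2), applied on a smallest face containing an optimal solution. One arbitrary minimum eigenvector per face suffices, and no backtracking or search within an eigenspace is needed. For rational data and a rational threshold, Gaussian elimination can replace the eigenvector computation.
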